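# A Near-Optimal Margin Threshold for Majority Votes of Sample-Compressed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study majority votes of sample-compressed classifiers whose posterior is aligned on the prior. For $m$ examples and compression size $l$, the bound of Germain et al. (2011) covers polynomial margin losses and pays a term of order $\sqrt{l/m}$. We show that, when the prior treats the examples symmetrically, the whole margin distribution generalizes at the finer resolution $l/m+1/\sqrt m$. The bound holds simultaneously for all aligned posteriors and all monotone losses, and its resolution is optimal up to a factor polylogarithmic in $l$. We also bound the generalization gap of every Lipschitz loss by $O(l/m+l^{1/4}/\sqrt m)$, and show that the rate $l/m+1/\sqrt m$ is false for such losses.

## 1. Introduction

A sample-compressed classifier, or *sc-classifier*, is built from at most $l$ of the $m$ training examples. A learned majority vote of sc-classifiers uses the data twice: to build the voters and to weight them. Germain et al. (2011, Theorem 5) showed that the second use costs no Kullback-Leibler divergence if the posterior is *aligned* on the prior. For a polynomial margin loss $\zeta$ with nonnegative coefficients, they proved that, with probability $1-\delta$, every aligned posterior $Q$ satisfies

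$$\zeta_D^Q\le \zeta_S^Q+\frac{\zeta(1)}{\sqrt{\frac12(m-l\deg\zeta)}}\sqrt{4l\deg\zeta+\ln\frac{2\sqrt m}{\delta}}, \tag{1}$$

where $\zeta_D^Q$ and $\zeta_S^Q$ are the true and empirical losses.

The term $\sqrt{l/m}$ is still present in the later bounds of Germain et al. (2015). It also limits the classical margin argument of Schapire et al. (1998). That argument replaces a vote of margin $\gamma$ by about $1/\gamma^2$ random voters, and these use up the training set when $\gamma<\sqrt{l/m}$.

Other approaches do not remove this barrier. Recent sharp margin bounds (Høgsgaard & Larsen, 2025; Larsen & Schalburg, 2025) assume a fixed class of voters. Kar & Jain (2012) reuse training points as landmarks, which corresponds to $l=1$. Foster et al. (2019) allow learned weights on subsampled voters, but their stability term is of order $l/\sqrt m$ here. Uniform stability (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026) reaches $l/m+1/\sqrt m$ for weights fixed in advance, but not uniformly over the weights.

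Our main result, Theorem 7, shows that a training margin of order

$$\left(\frac lm+\frac1{\sqrt m}\right)\operatorname{polylog}(l)$$

suffices for every aligned posterior, provided that the prior is exchangeable. For $l=\sqrt m$, this lowers the required margin from $m^{-1/4}$ to $m^{-1/2}$, up to logarithms. Voters built from $\sqrt m$ examples thus need essentially the same margin as voters that ignore the data. The theorem controls the entire margin distribution, not only its moments. Proposition 8 shows that the threshold is optimal for every $l$, up to the polylogarithmic factor. To our knowledge, this is the first margin distribution bound for these votes that goes below $\sqrt{l/m}$.

Margin bounds are usually deduced from a bound valid for all Lipschitz losses. Theorem 9 gives such a bound, but Theorem 10 shows that no bound of that kind can reach the optimal threshold. The proof of Theorem 7 therefore takes a different route.

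## 2. PAC-Bayesian Sample Compression

Examples $z=(x,y)\in\mathcal Z=\mathcal X\times\{-1,+1\}$ are drawn from a distribution $D$, and $S=\langle z_1,\dots,z_m\rangle\sim D^m$. We write $z\sim S$ for a uniform draw from $S$. Throughout, $1\le l\le m$ and $p\stackrel{\rm def}=l/m$. The notation $O(\cdot)$ hides absolute constants only, and we make the usual measurability assumptions.

**Priors on sc-classifiers.** A prior draws a set $\mathbf i\subseteq[m]$ of at most $l$ indices, independently of $S$. It then draws a message $(\sigma,\pm)$ from a law that depends only on the subsequence $S_{\mathbf i}$. A fixed reconstruction function outputs a binary classifier $h^{(\sigma,\pm)}_{S_{\mathbf i}}$, with $h^{(\sigma,-)}_{S_{\mathbf i}}=-h^{(\sigma,+)}_{S_{\mathbf i}}$. We denote the resulting distribution by $P$.

**Margins and losses.** A posterior $Q$ has margin $M_Q(x,y)=\mathbf E_{h\sim Q}\,yh(x)$. Its majority vote is $B_Q(x)=\operatorname{sgn}\mathbf E_{h\sim Q}h(x)$, with $\operatorname{sgn}0=-1$. The risk of this vote satisfies $R_D(B_Q)\le\Pr_D(M_Q\le0)$. For $U=D$ or $U=S$, let $\zeta_U^Q=\mathbf E_{z\sim U}\,\zeta(-M_Q(z))$.

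**Definition 1** (Germain et al., 2011). *A posterior $Q$ is* aligned *on $P$ if $(\mathbf i,\sigma)$ has the same law under $Q$ and $P$.*

The margins of aligned posteriors are therefore exactly the functions

$$M_Q(x,y)=\mathop{\mathbf E}_{(\mathbf i,\sigma)\sim P}w(\mathbf i,\sigma)\,y\,h^{(\sigma,+)}_{S_{\mathbf i}}(x),\qquad |w|\le1, \tag{2}$$

where $w$ may depend on $S$ in any way.

For polynomial losses, a small change in the product-of-voters argument of Germain et al. (2011) already improves Equation (1).

**Proposition 2.** *For any $D$, any prior, any $\zeta(\alpha)=\sum_ka_k\alpha^k$ with $a_k\ge0$, and any $\delta\in(0,1)$, we have*

$$\Pr_{S\sim D^m}\left(\forall Q\text{ aligned on }P:\ \zeta_D^Q\le\zeta_S^Q+\frac{2l\,\zeta'(1)}m+\zeta(1)\sqrt{\frac{2\ln(2/\delta)}m}\right)\ge1-\delta.$$

*Proof.* Draw $k$ with probability $a_k/\zeta(1)$, then draw $k$ voters from $P$, and let $g(x,y)=\prod_{j\le k}yh_j(x)$. By Equation (2), $\zeta_D^Q-\zeta_S^Q\le\zeta(1)\,\mathbf E|\mathbf E_Dg-\mathbf E_Sg|$.

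Let $\Delta=\frac1m\sum_i(\mathbf E_Dg-g(z_i))$, where the sum omits the indices used by the $k$ voters. Then $|\mathbf E_Dg-\mathbf E_Sg|\le2kp+|\Delta|$. Given the compression sequences and messages, Hoeffding's lemma yields $\mathbf Ee^{\lambda|\Delta|}\le2e^{\lambda^2/2m}$. By the inequalities of Markov and Jensen, with probability $1-\delta$ over $S$, the average of $|\Delta|$ over the voters is at most $\lambda/2m+\ln(2/\delta)/\lambda$. Optimizing $\lambda$ concludes the proof. □

This bound is always smaller than Equation (1). To see this, use $\zeta'(1)\le\zeta(1)\deg\zeta$ and the inequality $(2x+y)^2\le4x+y^2/(1-x)$ with $x=p\deg\zeta$. It remains poorly suited to small margins, because the quadratic loss $(1+\alpha/\gamma)^2$ has $\zeta(1)\ge1/\gamma^2$.

### 2.1. The Case of Exchangeable Priors

**Definition 3.** *A prior is* exchangeable *if the probability of $\mathbf i$ depends only on $|\mathbf i|$.*

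This includes the uniform prior used in the algorithms of Germain et al. (2011). It places no restriction on the messages or on the reconstruction function.

Fix an exchangeable prior and an aligned $Q$, and write $v=M_Q$. By Equation (2), $v=\mathbf E_k\mathbf E_{\mathbf i}f_{\mathbf i}$, where $k$ is the random compression size, $\mathbf i$ is a uniform $k$-subset of $[m]$, and $|f_{\mathbf i}|\le1$.

For $A\subseteq[m]$ with $|A|\ge l$, let $v_A$ be the same average with $\mathbf i$ a uniform $k$-subset of $A$. Put $v_A=0$ if $|A|<l$, and define

$$X_A\stackrel{\rm def}=\frac{|A|}m\,v_A.$$

Let $\mathcal F_A$ be the set of all functions $v_A$ obtained as $w$ varies. It is determined by $S_A$ and contains $\pm X_A$.

We say that a class has *radius* $R$ if it is contained in $\{\langle u,\Phi(\cdot)\rangle:\|u\|\le1\}$ for some map $\Phi$ into a Hilbert space with $\|\Phi\|\le R$. Each $\mathcal F_A$ has radius 1, as does the class $[-1,1]$ of constant functions. A sum of $j$ classes of radius 1 has radius $j$.

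We need three tools. The first says that $X_A$ is almost linear in the indicator vector $\mathbf 1_A$. It is a form of the finite-population Hoeffding decomposition (Bloznelis & Götze, 2001). The bound on $\|c\|_2$ is essentially the stability of bagging proved by Soloff et al. (2024).

**Lemma 4.** *Let $l\le m/2$. For each $z$ there is $c(z)\in\mathbb R^m$ such that*

$$\langle\mathbf 1,c(z)\rangle=v(z),\qquad\|c(z)\|_\infty\le5p,\qquad\|c(z)\|_2^2\le3p,$$

*and such that, for every random set $A$ that is uniform given its size,*

$$\mathbf E\big(X_A(z)-\langle\mathbf 1_A,c(z)\rangle\big)^2\le4p^2.$$

*Proof.* Fix $z$ and $a=|A|$. We use the standard formula

$$\operatorname{Var}\langle\mathbf 1_A,x\rangle\le\frac{a(m-a)}{m(m-1)}\|x\|_2^2,\quad\text{with equality if }\textstyle\sum_jx_j=0. \tag{3}$$

Suppose first that $a\ge l$. By convexity, it suffices to treat one compression size $k$ and then average the vectors $c$. For $k=0$, take $c_j=v/m$.

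For $k\ge1$, write $f_{\mathbf i}=v+\sum_{j\in\mathbf i}x_j+g(\mathbf i)$ with $\sum_jx_j=0$ and $g\in H_k$. Here $H_k$ is the space of functions on $k$-sets that are orthogonal to all affine functions of $\mathbf 1_{\mathbf i}$. Put $c_j=(v+kx_j)/m$.

Since $\mathbf E[f_{\mathbf i}\mid j\in\mathbf i]=v+x_j\frac{m-k}{m-1}$, we have $|x_j|\le4$ and $|c_j|\le5p$. Equation (3) gives $\frac{k(m-k)}{m(m-1)}\|x\|_2^2\le1$, so $\|c\|_2^2\le\frac1m+\frac k{m-k}\le3p$.

The error $X_A-\langle\mathbf 1_A,c\rangle$ is $a/m$ times the average of $g$ over the $k$-subsets of $A$. To bound it, let $(Ug)(B)=\sum_{j\in B}g(B\setminus\{j\})$. With counting measures, direct expansion gives the classical identity $U^*U-UU^*=(m-2s)I$ on functions of $s$-sets.

Both $U$ and $U^*$ preserve affine functions, so they restrict to adjoint maps between $H_s$ and $H_{s+1}$. Now $H_1=\{0\}$ and

$$(s-2)(m-s+1)+m-2s\le(s-1)(m-s).$$

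By induction, $\|Ug\|^2\le(s-1)(m-s)\|g\|^2$ on $H_s$. Hence the averaging operator $U/(s+1)$ multiplies the mean square by at most $\frac{s-1}{s+1}\le\frac{s^2}{(s+1)^2}$. Multiplying over $s=k,\dots,a-1$ bounds the mean square error by $(a/m)^2(k/a)^2\le p^2$.

Finally, if $a<l$, then $X_A=0$ and Equation (3) gives $\mathbf E\langle\mathbf 1_A,c\rangle^2\le p^2+3p^2$. □

The second tool combines the Rademacher bound (Bartlett & Mendelson, 2002) with the PAC-Bayes change of measure (McAllester, 2003). A similar combination appears in Dupuis et al. (2024).

**Lemma 5.** *Let $\pi$ be a distribution on a finite set. To each element $\omega$, attach a fixed set $U_\omega\subseteq[m]$ of size at most $n$, and a class $\mathcal G_\omega$ of radius $R$ determined by the examples outside $U_\omega$. Let $\phi$ be $L$-Lipschitz with values in an interval of length $H$, and put*

$$\Gamma_\omega=\sup_{f\in\mathcal G_\omega}\sum_{i\in U_\omega}\big(\mathbf E_D\phi(f)-\phi(f(z_i))\big).$$

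*For any $K\ge0$, with probability at least $1-\delta$, every $\pi'$ with $\mathrm{KL}(\pi'\|\pi)\le K$ satisfies*

$$\mathbf E_{\omega\sim\pi'}\Gamma_\omega\le2LR\sqrt n+H\sqrt{n\,(K+\ln(1/\delta))/2}.$$

*Proof.* Condition on the examples outside $U_\omega$. Symmetrization and contraction give $\mathbf E\Gamma_\omega\le2LR\sqrt n$. The bounded differences inequality then gives $\mathbf Ee^{\lambda(\Gamma_\omega-2LR\sqrt n)}\le e^{\lambda^2nH^2/8}$. Average over $\pi$, apply Markov's inequality, and use

$$\mathbf E_{\pi'}F\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbf E_\pi e^F. \tag{4}$$

The result follows by optimizing $\lambda$. □

The third tool is a small-ball estimate, proved by the method of Rudelson & Vershynin (2015). It uses the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form. If unit vectors $u_j\in\mathbb R^k$ and numbers $q_j>0$ satisfy $\sum_jq_ju_ju_j^\top=I$, then, for all $f_j\ge0$,

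$$\mathbf E\prod_jf_j(\langle g,u_j\rangle)^{q_j}\le\prod_j\big(\mathbf Ef_j(G)\big)^{q_j},$$

where $g$ and $G$ are standard Gaussians in $\mathbb R^k$ and $\mathbb R$.

**Lemma 6.** *Let $\Pi$ be an orthogonal projection of rank $k\ge1$ in $\mathbb R^m$ with $\sum_j\Pi_{jj}^2\le k/\Lambda^2$. For a uniformly random $A\subseteq[m]$ and any $y$ in the range of $\Pi$,*

$$\Pr\big(\|\Pi\mathbf 1_A-y\|_2\le\sqrt k/\Lambda\big)\le(5/\Lambda)^k.$$

*Proof.* Let $q_j=\Pi_{jj}$, and ignore the indices with $q_j=0$. The probability is at most $e^{k/2}\,\mathbf E\exp(-\Lambda^2\|\Pi\mathbf 1_A-y\|_2^2/2)$. Let $g$ be a standard Gaussian on the range of $\Pi$. Taking the Fourier transform of the Gaussian and applying Brascamp–Lieb bounds this by

$$e^{k/2}\,\mathbf E\prod_j|\cos(\Lambda g_j/2)|\le e^{k/2}\prod_j\Big(\mathbf E|\cos(\Lambda\sqrt{q_j}\,G/2)|^{1/q_j}\Big)^{q_j}.$$

Modulo $\pi$, the variable $\Lambda\sqrt q\,G/2$ has density at most $\frac1\pi+\frac2{\Lambda\sqrt{2\pi q}}$. Also $\int_{-\pi/2}^{\pi/2}\cos^{1/q}\le\sqrt{2\pi q}$, because $\cos x\le e^{-x^2/2}$ on that interval. So the $j$th expectation is at most $\sqrt{q_j}+2/\Lambda$.

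Since $\sum_jq_j=k$, the AM-GM and Cauchy–Schwarz inequalities bound the product by $\big((\sum_jq_j^2/k)^{1/2}+2/\Lambda\big)^k\le(3/\Lambda)^k$. Finally, $3\sqrt e\le5$. □

### 2.2. A Risk Bound for All Monotone Margin Losses

**Theorem 7.** *There is an absolute constant $C$ with the following property. For any $D$, any exchangeable prior on sc-classifiers of size at most $l$, any $\varepsilon,\delta\in(0,1)$, and any*

$$\gamma\ge\left(\frac{C\ln(el)}\varepsilon\right)^{C}\left(\frac{l+\ln(1/\delta)}m+\frac1{\sqrt m}\right),$$

*we have*

$$\Pr_{S\sim D^m}\left(\begin{array}{l}\forall Q\text{ aligned on }P,\ \forall\theta\in\mathbb R:\\[2pt] \quad\Pr_{z\sim D}(M_Q(z)\le\theta)\le\Pr_{z\sim S}(M_Q(z)<\theta+\gamma)+\varepsilon\end{array}\right)\ge1-\delta.$$

*On the same event, every aligned $Q$ and every nondecreasing $\zeta:\mathbb R\to\mathbb R$ satisfy*

$$R_D(B_Q)\le\Pr_{z\sim S}(M_Q(z)<\gamma)+\varepsilon,\qquad\zeta_D^Q\le\mathop{\mathbf E}_{z\sim S}\zeta(\gamma-M_Q(z))+\varepsilon\,(\zeta(1)-\zeta(-1)).$$

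*Proof.* We want to remove a random set $T$ of examples from the voters and use it as a test set. There are three obstacles.

First, removing $T$ perturbs the margins by an amount that can greatly exceed $\gamma$. We show that this perturbation is essentially low-dimensional at the points whose margin is near $\theta$. At such points, the votes built from two independent halves of $S$ must nearly cancel, and Claim 1 shows that they have few ways to do so.

Second, cancelling the low-dimensional part could give a single example a large influence on its own margin. Claim 2 prevents this by working one scale at a time, as in chaining.

Third, the cancellation must leave most of $T$ unused. Claim 3 achieves this by replacing $T$ with a weakly dependent copy.

**Reductions.** We may assume that $\gamma\le2$ and $\theta\in[-1,1]$, since the first inequality is otherwise trivial.

We may also assume that the reconstruction function and the message law ignore the order of the compression sequence. Indeed, attach an independent uniform label in $[0,1]$ to each example, and sort every compression sequence by label before using it. The fully sorted sample has law $D^m$. By exchangeability, its aligned votes under the original prior are exactly the aligned votes of the labelled sample.

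**Parameters.** Let $C_0$ be a large absolute constant, and put

$$\eta=\frac1{\lceil C_0\ln(el)/\varepsilon\rceil},\quad\Lambda=\eta^{-9},\quad t=\Lambda^{-17},\quad\kappa=\Lambda^{-35},\quad\chi=\frac{l+\ln(1/\delta)}m+\frac1{\sqrt m}.$$

We prove the theorem for $\gamma\ge\Lambda^{35}\chi$. In particular, $l\le m/2$. Define the scales

$$\tau_s=2\sqrt p\,\Lambda^{-s},\qquad\rho_s=\tau_s/\Lambda^3,$$

and let $N\ge0$ be the least integer with $\tau_N\le\gamma$. Since $\gamma\ge1/\sqrt m$, we have $N\le2\ln(el)$.

Let $d_1$ be the least multiple of 4 that is at least $\rho_1^{-2}+\ln(8(N+1)(m+1)/\delta)$, and let $d_s=d_1\Lambda^{2(s-1)}$. Then $d_s\ge\rho_s^{-2}$. The quantity $b=\tau_{s-1}\sqrt{d_s/m}$ does not depend on $s$, and $b^2\le\Lambda^8/m+O(p\chi)\le4\Lambda^8\chi^2$. Consequently,

$$\beta\stackrel{\rm def}=5p+\frac{(N+1)b}{\sqrt\kappa}\le\Lambda^{22}\chi\le\Lambda^{-13}\gamma. \tag{5}$$

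For $1\le s\le N$ we have $\tau_{s-1}>\gamma$, and therefore $d_s\le b^2m/\gamma^2\le\kappa m$.

To treat test and training points together, let $\Xi$ be the disjoint union of $\mathcal Z$ and $[m]$. Let $\mu$ be the equal mixture of $D$ and the uniform law on $[m]$. For a function $f$ on $\mathcal Z$ and $i\in[m]$, write $f(i)=f(z_i)$. Note that $\mu$ does not depend on $S$.

Given $s\in[N]$, a tuple $\boldsymbol\xi\in\Xi^{d_s}$ and a set $A\subseteq[m]$, define

$$\mathcal C(A)=\big\{\mathbf y\in\rho_s\mathbb Z^{d_s}:\ \|\mathbf y-f(\boldsymbol\xi)\|_\infty\le3\rho_s\text{ for some }f\in\mathcal F_A+[-1,1]\big\}.$$

**Claim 1.** *With probability at least $1-\delta/2$ over $S$, the following holds for every $s\in[N]$. There are sets $\mathcal Y(\boldsymbol\xi)$ of size at most $(4000/\eta)^{d_s}$ such that, for independent $\boldsymbol\xi\sim\mu^{d_s}$ and uniform $A\subseteq[m]$,*

$$\Pr_{\boldsymbol\xi,A}\big(\mathcal C(A)\cap\mathcal C(A^c)\not\subseteq\mathcal Y(\boldsymbol\xi)\big)\le\eta^{d_s}/4.$$

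*Proof of Claim 1.* Write $d=d_s$ and $\rho=\rho_s$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. The class $\mathcal F_A+[-1,1]$ has radius 2. Its vectors $f(\boldsymbol\xi)$ thus lie in $K^{1/2}\mathbb B$, for a Gram matrix $K$ of trace at most $4d$. The disjoint cubes of side $\rho$ centered at the points of $\mathcal C(A)$ lie in

$$K^{1/2}\mathbb B+4\rho\sqrt d\,\mathbb B\subseteq\sqrt2\,(K+16\rho^2dI)^{1/2}\mathbb B.$$

Since $\rho^2d\ge1$, AM-GM gives $\det(K+16\rho^2dI)\le(20\rho^2d)^d$. Using $\operatorname{vol}\mathbb B\le(2\pi e/d)^{d/2}$, we get $|\mathcal C(A)|\le27^d$.

Fix $\boldsymbol\xi$, let $I$ be the set of training indices occurring in it, and condition on $S_I$. For each $A$, the sets $\mathcal C(A)$ and $\mathcal C(A^c)$ are now independent. By order invariance, the law of $\mathcal C(A^c)$ depends on $A$ only through $(|A|,A\cap I)$, which takes at most $(m+1)2^d$ values.

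Put $\alpha=\delta\eta^d/(8N\cdot27^d)$. Let $\mathcal Y(\boldsymbol\xi)$ consist of the points $\mathbf y$ such that $\Pr(\mathbf y\in\mathcal C(A^c)\mid S_I)\ge\alpha$ for some $A$. By the choice of $d_1$,

$$|\mathcal Y(\boldsymbol\xi)|\le(m+1)\,2^d\,27^d/\alpha\le(4000/\eta)^d.$$

By independence and a union bound over $\mathcal C(A)$, the inclusion fails with probability at most $27^d\alpha=\delta\eta^d/(8N)$. Average over $(\boldsymbol\xi,A)$, apply Markov's inequality over $S$, and take a union bound over $s$. This proves Claim 1.

The event of Claim 1 does not involve $Q$ or $\theta$. Fix $S$ in that event, and fix any $Q$ and $\theta$. Let $v=M_Q$, let $c$ be given by Lemma 4, and put $\Delta(\xi)=\max(|v(\xi)-\theta|,\gamma)$.

**Claim 2.** *There are a subspace $V^*\subseteq\mathbb R^m$ of dimension at most $3N\kappa m$ and a set $\mathcal E\subseteq\Xi$ with $\mu(\mathcal E)\le3N\eta$, such that every $\xi\notin\mathcal E$ admits a decomposition $c(\xi)=u(\xi)+r(\xi)$ with*

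$$u(\xi)\in V^*,\qquad\|u(\xi)\|_2\le4\sqrt p,\qquad\|r(\xi)\|_2\le\Lambda^4\Delta(\xi),\qquad\|r(\xi)\|_\infty\le\beta.$$

*Proof of Claim 2.* We maintain a subspace $V$, a set $J$ of coordinates, and residuals $r(\xi)$ with $c(\xi)-r(\xi)\in V+\mathbb R^J$. Initially $V=\{0\}$, $J=\emptyset$, $r=c$, and all points are *active*. At the start of round $s=1,\dots,N$, the residual of every active point vanishes on $J$ and satisfies

$$\|r\|_2\le\tau_{s-1},\qquad\|r\|_\infty\le5p+(s-1)b/\sqrt\kappa. \tag{6}$$

Round $s$ has four steps.

(a) Retire the active points with $|v-\theta|>\rho_s$. Their residuals are final and satisfy $\|r\|_2\le\Lambda^4\rho_s\le\Lambda^4\Delta$. Let $G$ be the set of points that remain active.

(b) Add to $J$ every $j$ with $\int_Gr_j^2\,d\mu>\tau_{s-1}^2/(\kappa m)$. There are at most $\kappa m$ of them. Set these coordinates of the active residuals to zero.

(c) Choose a subspace $W$ such that

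$$\dim W<d_s\quad\text{and}\quad\mu\{\xi\in G:\operatorname{dist}(r(\xi),W)>\tau_s\}\le3\eta. \tag{7}$$

Move the points at distance more than $\tau_s$ to $\mathcal E$. For the other points of $G$, replace $r$ by $r-\Pi_Wr$, where $\Pi_W$ projects on $W$. Replace $V$ by $V+W$.

(d) Add to $J$ every $j$ with $(\Pi_W)_{jj}>d_s/(\kappa m)$. There are again at most $\kappa m$ of them. Set the active residuals to zero on $J$.

For $j$ outside the new $J$, step (c) changes $r_j$ by at most $\tau_{s-1}\sqrt{d_s/(\kappa m)}=b/\sqrt\kappa$. Hence Equation (6) holds for the next round. After round $N$, the active residuals have norm at most $\tau_N\le\gamma$. Every residual has norm at most $2\sqrt p$, so $\|c-r\|_2\le4\sqrt p$. The claim follows with $V^*=V+\mathbb R^J$, provided that step (c) is always possible.

Suppose, then, that no subspace satisfies Equation (7) in round $s$. Write $d=d_s$, $\tau=\tau_s$ and $\rho=\rho_s$. We derive contradictory bounds on one probability.

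*The lower bound.* Call $\boldsymbol\xi\in G^d$ *spread* if, for every $a\le d$,

$$\operatorname{dist}\big(r(\xi_a),\operatorname{span}\{r(\xi_{a'}):a'<a\}\big)>\tau,\qquad\sum_{a'<a}\sum_jr_j(\xi_a)^2r_j(\xi_{a'})^2\le\frac{\Lambda^2\tau^2\beta^2}\eta. \tag{8}$$

Given the earlier points, the first condition holds on a subset of $G$ of measure more than $3\eta$, by assumption. By step (b), the integral of the double sum over $\xi_a\in G$ is at most $d\tau_{s-1}^4/(\kappa m)\le\Lambda^2\tau^2\beta^2$. So the second condition excludes measure at most $\eta$.

Call $\xi$ *accurate for $A$* if $|X_{A'}(\xi)-\langle\mathbf 1_{A'},c(\xi)\rangle|\le\rho$ for both $A'=A$ and $A'=A^c$. By Lemma 4, Equation (5) and $\rho\ge\gamma/\Lambda^4$, the expected measure of the inaccurate points is at most $8p^2/\rho^2\le\eta/2$. For at least half of the sets $A$, this measure is thus at most $\eta$.

Drawing the $\xi_a$ one at a time, we find that, with probability at least $\eta^d/2$ over $(\boldsymbol\xi,A)$, the tuple is spread and all its points are accurate.

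On this event, round the vector $(\langle\mathbf 1_A,c(\xi_a)\rangle)_{a\le d}$ to a nearest point $\mathbf y(A)$ of $\rho\mathbb Z^d$. In the $\ell_\infty$ norm, $\mathbf y(A)$ is within $3\rho/2$ of $X_A(\boldsymbol\xi)$. Since $\langle\mathbf 1,c\rangle=v$ and $|v-\theta|\le\rho$ on $G$, it is also within $5\rho/2$ of $(\theta-X_{A^c})(\boldsymbol\xi)$. Hence $\mathbf y(A)\in\mathcal C(A)\cap\mathcal C(A^c)$.

By Claim 1, with probability at least $\eta^d/4$, the tuple is spread and $\mathbf y(A)\in\mathcal Y(\boldsymbol\xi)$. We can therefore fix a spread tuple and a point $\mathbf y$ such that

$$\Pr_A(\mathbf y(A)=\mathbf y)\ge(\eta^2/16000)^d. \tag{9}$$

*The upper bound.* Let $R$ be the $d\times m$ matrix with rows $r(\xi_a)$, and let $s_1\ge\dots\ge s_d$ be its singular values. Equations (6) and (8) give $\sum_as_a^2\le d\Lambda^2\tau^2$ and $\prod_as_a^2\ge\tau^{2d}$. By AM-GM applied to the largest $d/2$ values,

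$$s_{d/2}^{\,d}\ge\prod_{a>d/2}s_a^2\ge\frac{\tau^{2d}}{(2\Lambda^2\tau^2)^{d/2}},\qquad\text{so}\qquad s_{d/2}\ge\frac\tau{2\Lambda}.$$

Choose $u_a\in V$ with $c(\xi_a)-r(\xi_a)-u_a\in\mathbb R^J$. We have $\dim V\le\sum_{s'<s}d_{s'}\le d/4$. The span of the top $d/2$ left singular vectors therefore contains a subspace $\mathcal A$ of dimension $k=d/4$ on which

$$\sum_a\alpha_au_a=0\qquad\text{and}\qquad\|R^\top\alpha\|_2\ge\frac\tau{2\Lambda}\|\alpha\|_2. \tag{10}$$

Let $\Pi$ project on $R^\top\mathcal A$. It has rank $k$ and vanishes on $\mathbb R^J$. By Equation (10) and Cauchy–Schwarz, $\Pi_{jj}\le(2\Lambda/\tau)^2\sum_ar_j(\xi_a)^2$. Using Equations (6) and (8), and then Equation (5) with $\tau\ge\gamma/\Lambda$, we obtain

$$\sum_j\Pi_{jj}^2\le\Big(\frac{2\Lambda}\tau\Big)^4\,\frac{3d\Lambda^2\tau^2\beta^2}\eta=\frac{192\,k\Lambda^6\beta^2}{\eta\tau^2}\le\frac k{\Lambda^2}.$$

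Suppose that $A$ and $A'$ agree on $J$ and that $\mathbf y(A)=\mathbf y(A')$. For $\alpha\in\mathcal A$,

$$|\langle R^\top\alpha,\mathbf 1_A-\mathbf 1_{A'}\rangle|=\Big|\sum_a\alpha_a\langle c(\xi_a),\mathbf 1_A-\mathbf 1_{A'}\rangle\Big|\le\rho\sqrt d\,\|\alpha\|_2.$$

Thus $\|\Pi(\mathbf 1_A-\mathbf 1_{A'})\|_2\le2\Lambda\rho\sqrt d/\tau\le\sqrt k/\Lambda$. The vector $\Pi\mathbf 1_A$ is independent of $A\cap J$. Conditioning on $A\cap J$ and applying Lemma 6 gives

$$\Pr_A(\mathbf y(A)=\mathbf y)\le(5/\Lambda)^{d/4}=(5^{1/4}\eta^{9/4})^d.$$

For $C_0$ large, this contradicts Equation (9). Claim 2 is proved.

Let $\pi$ be the law of two independent subsets of $[m]$, each containing every index independently with probability $t$.

**Claim 3.** *There is a law $\pi'$ of pairs $(T,T')$, with the same marginals as $\pi$ and with $\mathrm{KL}(\pi'\|\pi)\le\eta^2t^2m$, such that $\tilde v=X_{T^c}+X_{T'}$ satisfies*

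$$\Pr_{\pi'}\big(|\tilde v(\xi)-v(\xi)|>\Delta(\xi)/3\big)\le\eta t\qquad\text{for every }\xi\notin\mathcal E.$$

*Proof of Claim 3.* We condition on a noisy linear observation, as in El Alaoui & Montanari (2022). Let $\Pi$ now project on $V^*$, and let $g$ be a standard Gaussian on $V^*$, independent of $T$. Put $\nu=t/\sqrt l$ and $Y=\Pi\mathbf 1_T+\nu g$.

Given $Y$, let $T'$ be an independent copy of $T$. Then $(T',Y)$ has the law of $(T,Y)$, so $Y=\Pi\mathbf 1_{T'}+\nu g'$ with $g'$ standard Gaussian on $V^*$.

The divergence $\mathrm{KL}(\pi'\|\pi)$ is the mutual information $I(T;T')$. By data processing and the Gaussian maximum entropy bound,

$$I(T;T')\le I(T;Y)\le\frac{\dim V^*}2\ln\Big(1+\frac t{\nu^2}\Big)\le\frac{3Nt^2m}{2\Lambda}\ln\Big(1+\frac lt\Big)\le\eta^2t^2m.$$

The last step holds because $N$ and $\ln(1+l/t)$ are both at most $1/\eta$.

At a point $\xi\notin\mathcal E$, the difference $\tilde v-v$ is the sum of six terms:

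$$\begin{aligned}\tilde v-v={}&(X_{T^c}-\langle\mathbf 1_{T^c},c\rangle)+(X_{T'}-\langle\mathbf 1_{T'},c\rangle)\\&+\langle\mathbf 1_{T'}-t\mathbf 1,r\rangle-\langle\mathbf 1_T-t\mathbf 1,r\rangle+\nu\langle g,u\rangle-\nu\langle g',u\rangle.\end{aligned}$$

The first two have second moment at most $4p^2$. The next two have fourth moment at most $3t^2\|r\|_2^4+t\|r\|_\infty^2\|r\|_2^2$. The last two have second moment at most $16\nu^2p=16t^2/m$. By Markov's inequality, the probability that one of them exceeds $\Delta/18$ in absolute value is

$$O\Big(\frac{p^2}{\gamma^2}+t^2\Lambda^{16}+\frac{t\Lambda^8\beta^2}{\gamma^2}+\frac{t^2}{m\gamma^2}\Big)=O(t/\Lambda)\le\eta t.$$

This proves Claim 3.

**End of the proof.** Let $\phi$ equal 1 on $(-\infty,\gamma/3]$, equal 0 on $[2\gamma/3,\infty)$, and be linear in between. Whenever $|\tilde v-v|\le\Delta/3$, we have

$$I(v\le\theta)\le\phi(\tilde v-\theta)\le I(v<\theta+\gamma), \tag{11}$$

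where $I(\cdot)$ is the indicator of an event.

Apply Lemma 5 to $\pi$, with confidence $\delta/2$, with $U=T\setminus T'$, and with the class $\mathcal F_{T^c}+\mathcal F_{T'}+[-1,1]$ of radius 3. The resulting event does not involve $Q$ or $\theta$. On that event,

$$\mathbf E_{\pi'}\sum_{i\in U}\big(\mathbf E_D\phi(\tilde v-\theta)-\phi(\tilde v(z_i)-\theta)\big)\le\frac{18\sqrt m}\gamma+\sqrt{\frac m2\Big(\eta^2t^2m+\ln\frac2\delta\Big)}\le2\eta tm. \tag{12}$$

Here we used $\gamma\sqrt m\ge\Lambda^{35}$ and $\ln(2/\delta)\le m\chi\le2m\Lambda^{-35}$.

Equation (4) and Hoeffding's lemma give $\mathbf E_{\pi'}|T\cap T'|\le t^2m+\eta tm$. Hence $(1-2\eta)tm\le\mathbf E_{\pi'}|U|\le tm$. The set $\mathcal E$ has $D$-measure at most $6N\eta$ and contains at most $6N\eta m$ training indices. Claim 3 and Equation (11) now yield

$$\begin{aligned}\mathbf E_{\pi'}\big[\,|U|\;\mathbf E_D\phi(\tilde v-\theta)\big]&\ge tm\,\big(\Pr\nolimits_D(v\le\theta)-6N\eta-3\eta\big),\\\mathbf E_{\pi'}\sum_{i\in U}\phi(\tilde v(z_i)-\theta)&\le tm\,\big(\Pr\nolimits_S(v<\theta+\gamma)+6N\eta+\eta\big).\end{aligned}$$

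In each line, the failures allowed by Claim 3 contribute at most $m\cdot\eta t$. Together with Equation (12), this gives

$$\Pr\nolimits_D(v\le\theta)-\Pr\nolimits_S(v<\theta+\gamma)\le(12N+6)\eta\le\varepsilon.$$

The two events hold together with probability at least $1-\delta$, which proves the first statement.

Taking $\theta=0$ bounds $R_D(B_Q)$. For nondecreasing $\zeta$, the set $\{\alpha:\zeta(-\alpha)>a\}$ is a left half-line. The first statement, with an increasing limit in $\theta$ if the half-line is open, gives

$$\Pr\nolimits_D(\zeta(-v)>a)\le\Pr\nolimits_S(\zeta(\gamma-v)>a)+\varepsilon.$$

Integrating over $a\in(\zeta(-1),\zeta(1))$ gives the last inequality of the theorem. □

The proof gives the exponent 315 on $\ln(el)/\varepsilon$, which we have not tried to reduce. Theorem 7 thus identifies the scale at which margins become informative. It is not a numerically useful certificate, and we do not claim that its dependence on $\varepsilon$ is sharp.

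### 2.3. Majority Votes Having a Smaller Margin

Both $l/m$ and $1/\sqrt m$ are needed in Theorem 7.

**Proposition 8.** *For any $1\le l\le m$, there are a distribution $D$ and an exchangeable prior for which the following holds almost surely. Some aligned $Q$ has margin at least $\max(l/m,\,1/\sqrt{3m})$ on every training example, and yet $R_D(B_Q)\ge0.99$.*

*Proof.* We give one construction for each term. In both, every label is $+1$.

First, let $x$ be uniform on $[0,1]$, let $|\mathbf i|=l$, and let $\sigma$ be a uniform sign. The voter $h^{(\sigma,+)}_{S_{\mathbf i}}$ outputs $+1$ on the inputs of $S_{\mathbf i}$ and $\sigma$ elsewhere. With $w=1$, the margin is $l/m$ on $S$ and zero elsewhere. The risk is 1.

Second, let $x$ be uniform on $[100m]$, let $\mathbf i=\emptyset$, and let $h^{(\sigma,+)}(x)=\sigma_x$ for a uniform sign vector $\sigma$. Let $E$ be the set of training inputs, let $Z=\sum_{x\in E}\sigma_x$, and take $w=\operatorname{sgn}Z$. The margin is zero outside $E$, so the risk is at least $0.99$. On $E$, the margin is $\mathbf E|Z|/|E|$ by symmetry. This is at least $1/\sqrt{3m}$, because $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}\ge\sqrt{|E|/3}$. □

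### 2.4. The Case of Lipschitz Losses

Lemmas 4 and 5 also give a bound of the same form as Equation (1) for every Lipschitz loss, such as the hinge loss.

**Theorem 9.** *There is an absolute constant $C$ such that, for any $D$, any exchangeable prior on sc-classifiers of size at most $l$, any $L$-Lipschitz $\zeta:[-1,1]\to\mathbb R$, and any $\delta\in(0,1)$, we have*

$$\Pr_{S\sim D^m}\left(\forall Q\text{ aligned on }P:\ \zeta_D^Q\le\zeta_S^Q+CL\Big(\frac lm+l^{1/4}\sqrt{\frac{\ln(e/\delta)}m}\Big)\right)\ge1-\delta.$$

*Proof.* The gap is at most $2L$, so we may assume $l\le m/8$. Let $T$ be a uniform subset of size $n=\lceil m/(4\sqrt l)\rceil\le m/(2\sqrt l)$. Lemma 4 and Equation (3) give, for every $z$,

$$\mathbf E_T|v_{T^c}(z)-v(z)|=O\big(p+\sqrt{pn/m}\big)=O\big(p+l^{1/4}/\sqrt m\big).$$

The same estimate holds conditionally on $i\in T$. Indeed, apply it on the ground set $[m]\setminus\{i\}$ and use $|v_{[m]\setminus\{i\}}-v|\le2p$.

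Up to an error $O(L(p+l^{1/4}/\sqrt m))$, the gap $\zeta_D^Q-\zeta_S^Q$ therefore equals

$$\mathbf E_T\,\frac1n\sum_{i\in T}\big(\mathbf E_D\zeta(-v_{T^c})-\zeta(-v_{T^c}(z_i))\big).$$

Lemma 5, with $K=0$, $U=T$ and the class $\mathcal F_{T^c}$, bounds this by $O(L\sqrt{\ln(e/\delta)/n})$ for all $Q$ at once. □

In view of Proposition 2 and Theorem 7, one might expect that the factor $l^{1/4}$ can be removed. It cannot be replaced by any polylogarithmic factor.

**Theorem 10.** *For infinitely many $m$, with $l=\sqrt m$, there are a distribution $D$, an exchangeable prior and a 1-Lipschitz loss $\zeta$ such that, with probability $1-O(1/m)$, some aligned $Q$ satisfies*

$$\zeta_D^Q-\zeta_S^Q\ge\frac{m^{-2/5}}{5\ln m},\qquad\text{whereas}\qquad\frac lm+\frac1{\sqrt m}=2m^{-1/2}.$$

*Proof.* We use a periodic loss and cancel a large term modulo its period, an idea familiar from precoding (Tomlinson, 1971).

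For a large integer $q$, put $m=q^{10}$, $l=q^5$, $K=q^6$ and $B=2\ln m$. Let $x$ be uniform on $[K]^q$ and let $y=+1$. Let $N_a(k)$ be the number of training inputs whose $a$th coordinate is $k$, and let $n(x)$ be the multiplicity of $x$ in $S$. The prior gives mass $1/2$ to each of two kinds of voters.

The first kind has $|\mathbf i|=l$ and $\sigma$ uniform on $[-1,1]$. It outputs $\operatorname{sgn}(Z_{\mathbf i}(x)/B-\sigma)$, where

$$Z_{\mathbf i}(x)=\sum_{j\in\mathbf i:\ x_j\ne x}\#\{a:x_{j,a}=x_a\}.$$

Its mean over $\sigma$ is $Z_{\mathbf i}(x)/B$ clipped at 1. We give it weight $w=1$.

The second kind has $\mathbf i=\emptyset$. Its message $(a,s)$ is uniform on $[q]\times\{\pm1\}^K$, and it outputs $s_{x_a}$. Its weight is $W=\sum_ks_k\alpha_{a,k}$ clipped to $[-1,1]$, where

$$\alpha_{a,k}=-\frac{pq}B\,\big(N_a(k)\bmod2q\big),\qquad\text{so that}\qquad\|\alpha_a\|_2\le\frac{2pq^2\sqrt K}B=\frac2B.$$

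Put $\gamma_0=pq/(2B)=m^{-2/5}/(4\ln m)$. Without the two clippings, the margin would be

$$\frac p{2B}\Big(\sum_aN_a(x_a)-q\,n(x)-\sum_a\big(N_a(x_a)\bmod2q\big)\Big)\in\gamma_0\,\big(2\mathbb Z-n(x)\big).$$

The clipping errors are at most $e^{Z_{\mathbf i}(x)-B}$ and $e^{B|W|-B}$. At a fresh input or a training input, $Z_{\mathbf i}(x)$ is stochastically dominated by a binomial variable of mean $lq/K=1$. Hoeffding's lemma gives $\mathbf Ee^{B|W|}\le2e^2$. Both errors thus have mean $O(e^{-B})=O(m^{-2})$.

By Markov's inequality, with probability $1-O(1/m)$, the average errors under $D$ and under $S$ sum to at most $1/m$. The training inputs are also distinct with probability at least $1-m^2K^{-q}$.

Take $\zeta(\alpha)=\operatorname{dist}(\alpha,\gamma_0(2\mathbb Z+1))$. Before clipping, the loss is zero on the training inputs and $\gamma_0$ everywhere else. The gap is therefore at least $\gamma_0(1-mK^{-q})-1/m$, which exceeds $m^{-2/5}/(5\ln m)$ for large $q$. □

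Two questions remain open. At $l=\sqrt m$, Theorems 9 and 10 place the worst Lipschitz gap between $m^{-2/5}$ and $m^{-3/8}$, up to a logarithm, and we do not know its exact order. We also do not know whether Theorem 7 holds for priors that are not exchangeable.
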